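# Robust Node Classification on High-Degree Block Models: An Accuracy Staircase and the Price of Non-negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what robustness to feature perturbations costs in the two-class contextual stochastic block model with scalar Gaussian features. The number of nodes, and then the mean degree $d$, tend to infinity at a fixed signal-to-noise ratio. Consider attacks that target one node with an $\ell_p$ budget $\varepsilon$, where $p>2$, and set $\kappa=1/2-1/p$. The best robust accuracy of local classifiers is then a staircase: when $d^{-(k+1)\kappa}\ll\varepsilon\ll d^{-k\kappa}$, it equals the clean accuracy of $k$ rounds of belief propagation. We also find the staircase for unrestricted classifiers. It is strictly higher exactly above the Kesten–Stigum threshold, although the two classes are equally accurate without attacks. We then show that graph neural networks (GNNs) with non-negative weights follow the local staircase under their tight Euclidean Lipschitz constraint. At unit margin, every useful hop costs a factor $\sqrt d$ in the Lipschitz constant, for any depth and width independent of the graph size. Replacing the normalized adjacency matrix by a Chebyshev polynomial of it removes this cost. The weights stay non-negative, the same Lipschitz bound applies, and any diverging value of the bound suffices to reach the Bayes accuracy.

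## 1 Introduction

A GNN improves on a node-by-node classifier by pooling weak evidence from many nodes. An attacker who can perturb the features of these nodes benefits from the same pooling. Juvină et al. (2024) defend against such attacks by constraining the Lipschitz constant of the network. For non-negative weights, they express a tight constant as the norm of a product of small matrices, which makes the constraint practical on large graphs.

Their experiments show a trade-off between accuracy and robustness, and they leave open both the cost of non-negativity on other data and the use of non-Euclidean norms. Behind these points lies one question. What is the best accuracy that can be achieved at a given level of robustness, and do non-negative Lipschitz networks achieve it?

We answer this question for the two-class contextual stochastic block model in the limit of large mean degree $d$, at all small budgets outside a sequence of critical scales. We call a classifier local if its receptive field has a radius independent of the number of nodes.

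- **Optimal robust accuracy.** Against targeted $\ell_p$ attacks with $p>2$, the budget fixes the number of hops whose features can be used. We compute the optimal accuracy for local and for unrestricted classifiers (Theorem 3.1).
- **The price of non-negativity.** Non-negative GNNs are optimal among local classifiers for these attacks. Under a Euclidean Lipschitz constraint, however, they pay a factor $\sqrt d$ per useful hop. At unit margin and with a constant $o(\sqrt d)$, they gain nothing from the graph (Theorem 3.2).
- **A remedy.** With a signed graph filter, non-negative weights and the same constraint reach the Bayes accuracy as soon as the bound diverges, however slowly (Theorem 3.3).

The exponents have a simple origin. About $d^j$ nodes lie at distance $j$ from the target, and their labels have correlation of order $d^{-j/2}$ with its label. A perturbation of $\ell_p$ norm about $d^{j/p-j/2}$ cancels their mean signal. This only defeats linear rules, whereas a deep network could first denoise the labels and then pool them. Our main tool, Lemma A.2, excludes every such strategy. It holds for all depths, and it remains valid when other features or labels are revealed to the classifier.

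Section 2 reviews earlier work, and Section 3 presents the model and the results. Sections 4 and 5 contain the conclusion and the limitations. The proofs are in Appendices A and B.

## 2 Related Work

### 2.1 Lipschitz bounds and non-negative networks

Combettes & Pesquet (2020) showed that the norm of the product of the weight matrices is a Lipschitz constant of a non-negative network. Juvină et al. (2024) reduced this bound, for GNNs, to a formula whose size does not depend on the graph. Mikulincer & Reichman (2022) and Bakaev et al. (2025) studied which functions non-negative networks can represent. We study their accuracy under a Lipschitz constraint. The Chebyshev filters in our remedy are familiar from Defferrard et al. (2016).

### 2.2 Node classification on block models

The contextual block model is due to Deshpande et al. (2018), and Baranwal et al. (2023) studied optimal message passing in its sparse version. Without attacks, the Gaussian recursion that describes belief propagation at large degree is standard (Deshpande et al., 2015; Mossel & Xu, 2016), and we claim no novelty for the clean accuracy.

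We borrow three techniques. The first is to remove a neighborhood, cluster the rest of the graph and propagate inwards (Mossel et al., 2016). The second is the correction term of approximate message passing (Donoho et al., 2009). The third is a spectral bound for local processes on trees, which we adapt from the case of independent labels (Backhausz et al., 2015).

### 2.3 Limits of adversarial robustness

Tsipras et al. (2019) observed that a small $\ell_\infty$ perturbation cancels the evidence of many weak, conditionally independent features. This is the mechanism behind the first step of our staircase. Bhagoji et al. (2019) bounded robust accuracy by transporting one class to the other.

The closest work is that of Hopkins & Li (2024), who infer the root of a broadcast tree after an adversary flips some leaves. They prove impossibility results by a top-down coupling, which we use for Theorem 3.2(i). This coupling changes a few coordinates by a large amount, so it does not yield a small $\ell_\infty$ perturbation. Lemma A.2 overcomes this obstacle.

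Other work on block models attacks the graph rather than the features (Ding et al., 2021; Gosch et al., 2023; Hopkins et al., 2026). We know of no earlier formula for the optimal accuracy under feature attacks in this model.

## 3 Proposed Analysis

### 3.1 Background and preliminaries

Fix $\lambda>0$ and $\mu>0$. For $d>\lambda$, set $\rho=\sqrt{\lambda/d}$. Each of $K$ nodes receives an independent uniform label $\sigma_v\in\{-1,1\}$. Given the labels, the edges of the graph $G$ and the features are independent, with

$$
\mathbb P(u\sim v)=\frac dK(1+\rho\,\sigma_u\sigma_v),\qquad x_v\sim\mathcal N(\mu\sigma_v,1). \tag{1}
$$

The task is to predict the label of a uniformly chosen node $o$ from $(G,x)$. The signal-to-noise ratio of the graph is $\lambda=d\rho^2$, and $\lambda=1$ is the Kesten–Stigum threshold. We let $K\to\infty$ first and $d\to\infty$ afterwards. The notation $a\ll b$ means that $a/b\to0$ as $d\to\infty$.

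Let $Z$ be a standard normal variable with distribution function $\Phi$, and define

$$
g(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma Z),\qquad F(\gamma)=\mu^2+\lambda g(\gamma). \tag{2}
$$

We also have $g(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$, because the hyperbolic tangent is the posterior mean of a sign observed in Gaussian noise. The function $g$ is continuous, increasing and strictly concave, with $g(0)=0$, $g'(0)=1$ and $g(\infty)=1$ (Deshpande et al., 2015, Section 3.2).

Hence $F$ has a unique fixed point $\gamma_\infty$. The largest solution $\gamma^\circ$ of $\gamma=\lambda g(\gamma)$ is positive exactly when $\lambda>1$, and the iterates of $\lambda g$ converge to it from any positive value. Writing $F^{j}$ for the $j$-th iterate of $F$, set

$$
\gamma_k=F^{k+1}(0),\qquad \overline\gamma_k=F^{k+1}(\gamma^\circ),\qquad k\ge0. \tag{3}
$$

Both sequences increase strictly to $\gamma_\infty$. The number $\Phi(\sqrt{\gamma_k})$ is the limiting clean accuracy of $k$ rounds of belief propagation. In particular, $\Phi(\sqrt{\gamma_0})=\Phi(\mu)$ is the accuracy of the sign of $x_o$.

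### 3.2 Robustness quantification

A *classifier* is a measurable rule $\mathsf C(G,x,o)\in\{-1,1\}$. It may depend on all the parameters and on a random seed, which the attacker sees. It is *local* if it reads only a ball around $o$ whose radius does not depend on $K$. The radius may depend arbitrarily on $d$. The robust accuracy of $\mathsf C$ is

$$
\limsup_{K\to\infty}\ \mathbb P\big(\mathsf C(G,x+\delta,o)=\sigma_o\ \text{ for all }\delta\in\mathbb R^K\text{ with }\|\delta\|_p\le\varepsilon\big). \tag{4}
$$

Let $\mathrm{Acc}^{\rm loc}_p(\varepsilon)$ and $\mathrm{Acc}^{\rm all}_p(\varepsilon)$ be its suprema over local classifiers and over all classifiers. Our main result is the following. Its proof is in Appendix A.2.

**Theorem 3.1.** *Consider Model (1) with $\lambda$ and $\mu$ fixed. Fix $p\in(2,\infty]$ and an integer $k\ge0$, and set $\kappa=1/2-1/p$. If*

$$
d^{-(k+1)\kappa}\ll\varepsilon\ll d^{-k\kappa}, \tag{5}
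$$

*then*

$$
\lim_{d\to\infty}\mathrm{Acc}^{\rm loc}_p(\varepsilon)=\Phi(\sqrt{\gamma_k}),\qquad
\lim_{d\to\infty}\mathrm{Acc}^{\rm all}_p(\varepsilon)=\Phi\big(\sqrt{\overline\gamma_k}\big). \tag{6}
$$

*For $p=2$ and any budget $\varepsilon\ge0$ that tends to zero, both limits equal $\Phi(\sqrt{\gamma_\infty})$.*

Thus, when $p>2$, no classifier keeps the Bayes accuracy against a budget $d^{-a}$, however large the fixed exponent $a$ is.

The two limits in (6) coincide if and only if $\lambda\le1$. Above the threshold, the global structure of the graph carries information about the labels that a feature attack cannot erase, and local classifiers cannot extract it. The gap can be almost maximal, since $\gamma_k\le\mu^2(1+\lambda+\dots+\lambda^k)$ while $\overline\gamma_k\ge\gamma^\circ$. Taking $\lambda$ large and then $\mu$ small brings the first limit close to $1/2$ and the second close to $1$.

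### 3.3 Non-negative GNNs

Let $A$ be the adjacency matrix, $D$ the degree matrix and $M=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes. Following Juvină et al. (2024), a *non-negative GNN* is given by $\boldsymbol y^{(0)}=x$ and

$$
\boldsymbol y^{(i)}=\boldsymbol R_i\Big(\big(\mathrm{Id}_K\otimes w_0^{(i)}+M\otimes w_1^{(i)}\big)\boldsymbol y^{(i-1)}+\boldsymbol b^{(i)}\Big),\qquad i=1,\dots,m. \tag{7}
$$

The matrices $w_0^{(i)}$ and $w_1^{(i)}$ have non-negative entries, the biases are arbitrary, and each channel has a 1-Lipschitz scalar activation. All parameters are shared by the nodes. They may depend on $d$, but not on $K$. The last layer returns two logits per node, whose difference is the score $z_v$. A Euclidean Lipschitz constant of the network is

$$
\vartheta=\big\|(w_0^{(m)}+w_1^{(m)})\cdots(w_0^{(1)}+w_1^{(1)})\big\|_{\rm S}, \tag{8}
$$

where $\|\cdot\|_{\rm S}$ is the spectral norm. It is optimal for ReLU networks without bias (Juvină et al., 2024, Theorem 3.1).

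Rescaling the logits changes $\vartheta$ but not the predictions, so a Lipschitz bound must be paired with a margin. We normalize the margin to one and define

$$
\mathrm{Mar}=\lim_{K\to\infty}\mathbb P(\sigma_oz_o\ge1). \tag{9}
$$

This is the quantity that the constraint protects. A single perturbation of the whole graph with $\|\delta\|_2\le\varepsilon\sqrt K$ overturns at most $2\vartheta^2\varepsilon^2K$ of the predictions that have unit margin.

Let $\alpha_k(d)$ be the best clean accuracy, as $K\to\infty$, of a classifier that reads the ball of radius $k$. It tends to $\Phi(\sqrt{\gamma_k})$ as $d\to\infty$.

**Theorem 3.2.** *Consider Model (1) with $\lambda$ and $\mu$ fixed, and fix an integer $k\ge0$.*

*(i) For every $d>\lambda$, every non-negative GNN satisfies*

$$
\mathrm{Mar}\le\alpha_k(d)+\frac{\mu\,\vartheta\,\rho^{k+1}}{\sqrt2}. \tag{10}
$$

*(ii) If $d^{k/2}\ll\overline\vartheta\ll d^{(k+1)/2}$, then the supremum of $\mathrm{Mar}$ over non-negative GNNs with $\vartheta\le\overline\vartheta$ tends to $\Phi(\sqrt{\gamma_k})$ as $d\to\infty$.*

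*(iii) If $p\in(2,\infty]$ and (5) holds, then the supremum of the robust accuracy (4) over non-negative GNNs tends to $\Phi(\sqrt{\gamma_k})$.*

*Statements (ii) and (iii) remain true if the activations are required to be non-decreasing.*

The proof is in Appendix B.2. Since $k$ is arbitrary, non-negativity alone costs no accuracy in the limit. This agrees with the small losses measured by Juvină et al. The cost appears when non-negativity is combined with the Lipschitz bound. The constant (8) then also controls the $\ell_\infty$ sensitivity of a typical prediction, so the network pays for $\ell_\infty$ robustness although only Euclidean robustness was requested.

### 3.4 GNNs with a signed graph filter

For odd $n$, the function $P_n(s)=\sin(n\arcsin s)$ is, up to sign, the Chebyshev polynomial of degree $n$. It has slope $n$ at zero and is bounded by one on $[-1,1]$. It therefore amplifies the part of the spectrum that carries the labels, which lies within $O(d^{-1/2})$ of zero, without amplifying the top eigenvalue.

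A *filtered GNN of order $n$* is Model (7) with $M$ replaced by $P_n(M)$ and with non-negative weights. Order one gives the original model.

**Theorem 3.3.** *The number $\vartheta$ in (8) is a Euclidean Lipschitz constant of every filtered GNN on every undirected graph. In Model (1) with $\lambda$ and $\mu$ fixed, let $\overline\vartheta\to\infty$ at any rate as $d\to\infty$. Then the supremum of $\mathrm{Mar}$ over filtered GNNs of order at most $\sqrt d$, with non-decreasing activations and $\vartheta\le\overline\vartheta$, tends to the Bayes accuracy $\Phi(\sqrt{\gamma_\infty})$.*

The proof is in Appendix B.3. The constraint set is the one used by Juvină et al., so their projection step applies unchanged. For $1\ll\overline\vartheta\ll\sqrt d$, the filter raises the best margin accuracy from $\Phi(\mu)$, which ignores the graph, to $\Phi(\sqrt{\gamma_\infty})$.

## 4 Conclusion

In the two-class block model at large degree, robustness to targeted $\ell_p$ attacks with $p>2$ limits the distance from which a classifier can use features. We computed the optimal accuracy on every step of the resulting staircase, and found that local classifiers are optimal exactly up to the Kesten–Stigum threshold. Non-negative GNNs attain the local optimum. They inherit the same staircase under a Euclidean constraint, where a signed graph filter avoids it.

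## 5 Limitations and Future Work

(i) *Data model.* We treat two balanced classes, scalar Gaussian features and known parameters. The graph is not attacked.

(ii) *Asymptotic regime.* Apart from (10), the accuracy results require $d\to\infty$. We do not determine the accuracy at the critical scales $\varepsilon\asymp d^{-k\kappa}$ and $\overline\vartheta\asymp d^{k/2}$.

(iii) *Threat model.* Theorem 3.1 lets the perturbation depend on the target. A single perturbation aimed at all nodes is treated only through the margin (9).

(iv) *Training and cost.* We construct the networks and do not analyse their training. Their activations are the identity and clipped odd powers, and we do not prove that ReLU alone attains the limits. A filtered layer of order $n$ needs $n$ propagation steps.

# A Optimal Robust Accuracy

As $K\to\infty$, a ball of fixed radius around $o$ converges in total variation, with its labels and features, to the corresponding ball of the *Poisson tree* (Mossel et al., 2015). In this tree, each node $v$ has $D_v\sim\mathrm{Poisson}(d)$ children, and each child copies the label of its parent with probability $(1+\rho)/2$.

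We write $|u|$ for the distance from $o$ to $u$, $[o,u]$ for the set of nodes on the path between them, and $\beta=\operatorname{artanh}\rho$. Constants $C$ depend neither on $d$ nor on the radius of the classifier being bounded.

Belief propagation is the upward recursion

$$
h_v=\nu_vx_v+\sum_{c\text{ child of }v}\operatorname{artanh}(\rho\chi_c),\qquad \chi_v=\tanh h_v, \tag{11}
$$

where $\nu_v=\mu$ if $x_v$ is observed and $\nu_v=0$ otherwise. Start it with $\chi_u=\sigma_u$ where a label is revealed, or with $\chi_u=0$ where nothing is observed in the subtree of $u$. Then $\chi_o$ is the posterior mean of $\sigma_o$. We write $h_o^k$ for the result when exactly the features with $|u|\le k$ are observed.

## A.1 Preliminary results

The first lemma is the standard Gaussian recursion.

**Lemma A.1.** *Suppose that the messages $\chi_c\in[-1,1]$ are obtained by the same rule from the subtrees of the children of $o$, possibly with independent extra randomness. Suppose that $\sigma_c\chi_c$ is independent of $\sigma_c$, and that $\mathbb E[\sigma_c\chi_c]$ and $\mathbb E\chi_c^2$ both tend to $q$ as $d\to\infty$. Then $\sigma_oh_o$ converges in law to $\mathcal N(\gamma,\gamma)$, where $\gamma=\nu_o^2+\lambda q$. Moreover, $\chi_o$ satisfies the same assumptions with $q$ replaced by $g(\gamma)$.*

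*Proof.* We have $\nu_o\sigma_ox_o\sim\mathcal N(\nu_o^2,\nu_o^2)$. The rest of $\sigma_oh_o$ is an independent compound Poisson sum with jumps $(\sigma_o\sigma_c)\operatorname{artanh}(\rho\sigma_c\chi_c)$, whose law does not depend on $\sigma_o$. The mean of this sum is $d\rho^2\mathbb E[\sigma_c\chi_c]+O(d\rho^4)$ and its variance is $d\rho^2\mathbb E\chi_c^2+O(d\rho^4)$. Both tend to $\lambda q$. The jumps are bounded by $\beta\to0$, so the limit is Gaussian. The last claim follows from the two expressions for $g$. $\square$

By induction, $\sigma_oh_o^k$ converges in law to $\mathcal N(\gamma_k,\gamma_k)$. Hence $\alpha_k(d)\to\Phi(\sqrt{\gamma_k})$.

**Lemma A.2.** *Consider a finite tree with root $o$, in which $v$ has $D_v$ children. Let the labels have law proportional to*

$$
\exp\Big(\beta\sum_{\text{edges }uv}\sigma_u\sigma_v+\sum_v\zeta_v\sigma_v\Big), \tag{12}
$$

*where the real numbers $\zeta_v$ are arbitrary. Let $U$ be a set of nodes and, given the labels, let $x_u\sim\mathcal N(\mu\sigma_u,1)$ be independent for $u\in U$. Write $\mathbb E_\pm$ for the expectation given $\sigma_o=\pm1$, and $\overline{\mathbb E}=(\mathbb E_++\mathbb E_-)/2$. Then every bounded Lipschitz function $f\colon\mathbb R^U\to\mathbb R$ satisfies*

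$$
|\mathbb E_+f-\mathbb E_-f|\le\sum_{u\in U}a_u\,\overline{\mathbb E}|\partial_uf|,\qquad
a_u=2\mu(2\beta)^{|u|}\prod_{v\in[o,u]}e^{(\mu^2+\beta^2D_v)/2}. \tag{13}
$$

*Proof.* We use induction on the height. The argument includes the base case, in which $o$ has no children.

For a child $c$ of $o$, let $\pi^c_\pm$ be the density, given $\sigma_c=\pm1$, of the features indexed by the nodes of $U$ in the subtree of $c$. It equals one if there are no such nodes. Set $\overline\pi^c=(\pi^c_++\pi^c_-)/2$. Given $\sigma_c$, this subtree is again a model of the form (12). The induction hypothesis therefore applies to it, with coefficients $a^c_u$.

Given $\sigma_o=s$, the subtrees are independent, and $\sigma_c$ has mean $\tanh(\beta s+\zeta'_c)$ for some real $\zeta'_c$. We let $s$ vary continuously. For $t\in[-1,1]$, set $\tau_c=\tanh(\beta t+\zeta'_c)$ and

$$
q^c_t=\frac{1+\tau_c}2\pi^c_++\frac{1-\tau_c}2\pi^c_-,\qquad
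\pi_t=\frac{e^{-(x_o-\mu t)^2/2}}{\sqrt{2\pi}}\prod_cq^c_t. \tag{14}
$$

If $o\notin U$, omit the Gaussian factor and every term below that contains $\partial_of$. Then $\pi_{1}$ and $\pi_{-1}$ are the densities associated with $\mathbb E_+$ and $\mathbb E_-$.

We have $\partial_tq^c_t=\frac\beta2(1-\tau_c^2)(\pi^c_+-\pi^c_-)$. Since $q^c_t\ge(1-|\tau_c|)\overline\pi^c$, we also have

$$
\tfrac\beta2(1-\tau_c^2)\,\overline\pi^c\le\beta\,q^c_t. \tag{15}
$$

Differentiate $\int f\pi_t$ by the product rule. In the term coming from the Gaussian factor, integrate by parts in $x_o$. In the term coming from $c$, freeze the coordinates outside the subtree of $c$, apply the induction hypothesis, and use (15). This gives

$$
\Big|\frac{\mathrm d}{\mathrm dt}\int f\pi_t\Big|\le\int\Big(\mu|\partial_of|+\beta\sum_c\sum_ua^c_u|\partial_uf|\Big)\pi_t, \tag{16}
$$

where $u$ ranges over the nodes of $U$ in the subtree of $c$.

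It remains to compare $\pi_t$ with its endpoints. We can write

$$
\log q^c_t=\log\big(e^{\beta t+\zeta'_c}\pi^c_++e^{-\beta t-\zeta'_c}\pi^c_-\big)-\log\big(2\cosh(\beta t+\zeta'_c)\big).
$$

The first logarithm is convex in $t$, and the second has second derivative at most $\beta^2$. Hence $\log\pi_t+St^2/2$ is convex in $t$, where $S=\mu^2+\beta^2D_o$. Convexity and the arithmetic–geometric mean inequality yield, pointwise,

$$
\pi_t\le e^{S/2}\Big(\frac{1+t}2\pi_1+\frac{1-t}2\pi_{-1}\Big),\qquad
\int_{-1}^1\pi_t\,\mathrm dt\le2e^{S/2}\,\frac{\pi_1+\pi_{-1}}2. \tag{17}
$$

Integrating (16) over $t$ proves the inequality with $a_o=2\mu e^{S/2}$ and $a_u=2\beta e^{S/2}a^c_u$. These are the coefficients in (13). $\square$

**Lemma A.3.** *Fix $p\in(2,\infty]$ and $k\ge0$. On the Poisson tree, for all large $d$,*

$$
\mathbb E\big\|(a_u)_{|u|>k}\big\|_p\le Cd^{-(k+1)\kappa}. \tag{18}
$$

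*Proof.* Set $s=\min(p,\log d)$ and $\tau=s\beta^2/2$. For large $d$, we have $s\ge1$, $\tau\le1$ and $d\beta^2\le2\lambda$. Thus

$$
\mathbb Ee^{\tau D_o}=e^{d(e^\tau-1)}\le e^{2\lambda s},\qquad
\mathbb E[D_oe^{\tau D_o}]=de^\tau\,\mathbb Ee^{\tau D_o}.
$$

The branching property gives

$$
\mathbb E\sum_{|u|=j}a_u^s=(2\mu)^s(2\beta)^{js}e^{(j+1)s\mu^2/2}\,\big(\mathbb E[D_oe^{\tau D_o}]\big)^j\,\mathbb Ee^{\tau D_o}.
$$

Since $d^{1/s}\le e\,d^{1/p}$, the $s$-th root of this expression is at most $C(Cd^{-\kappa})^j$. Now use $\|\cdot\|_p\le\|\cdot\|_s$, the triangle inequality over the generations $j>k$, and Jensen's inequality. The resulting geometric series converges for large $d$ because $\kappa>0$. $\square$

## A.2 Proof of Theorem 3.1

**Step 1: reduction to Lipschitz functions.** Let $\mathcal Z$ be some revealed information. Set $\chi=\mathbb E[\sigma_o\mid\mathcal Z]$ and $\mathbb E_\pm=\mathbb E[\,\cdot\mid\mathcal Z,\sigma_o=\pm1]$. For any random variable $f\in[-1,1]$,

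$$
\mathbb E[\sigma_of\mid\mathcal Z]=\chi\,\frac{\mathbb E_+f+\mathbb E_-f}2+\frac{\mathbb E_+f-\mathbb E_-f}2.
$$

Consequently,

$$
\mathbb P(f=\sigma_o)\le\frac{1+\mathbb E[\sigma_of]}2\le\frac{1+\mathbb E|\chi|}2+\frac14\,\mathbb E|\mathbb E_+f-\mathbb E_-f|. \tag{19}
$$

The first term on the right is the Bayes accuracy given $\mathcal Z$.

Now fix a classifier, its seed, the graph and the target. Let $\mathcal S_\pm$ be the set of $x$ such that the classifier returns $\pm1$ on the whole closed $\ell_p$ ball of radius $\varepsilon$ around $x$. These two sets are at distance at least $2\varepsilon$. The function

$$
f(x)=\max\{-1,\ 1-\operatorname{dist}_p(x,\mathcal S_+)/\varepsilon\}
$$

is $1/\varepsilon$-Lipschitz for $\|\cdot\|_p$, and it equals $\sigma_o$ whenever the classifier is robustly correct. Where Lemma A.2 applies, Hölder's inequality gives

$$
|\mathbb E_+f-\mathbb E_-f|\le\min\big\{2,\ \|(a_u)_{u\in U}\|_p/\varepsilon\big\}. \tag{20}
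$$

**Step 2: upper bound for local classifiers.** If the classifier has radius $r$, which we may take larger than $k$, then $f$ depends only on the ball of radius $r$. We can therefore work on the Poisson tree. Let $\mathcal Z$ consist of the shape of this ball and the features with $|u|\le k$.

Given $\mathcal Z$, the labels have law (12), with $\zeta_v=\mu x_v$ for $|v|\le k$ and $\zeta_v=0$ otherwise. Take $U=\{u:k<|u|\le r\}$. Equations (18)–(20) give, uniformly in $r$,

$$
\mathrm{Acc}^{\rm loc}_p(\varepsilon)\le\alpha_k(d)+Cd^{-(k+1)\kappa}/\varepsilon. \tag{21}
$$

By (5), the right side tends to $\Phi(\sqrt{\gamma_k})$.

**Step 3: upper bound for all classifiers.** Fix $r>k+1$ and let $I=\{v:|v|<r\}$. Let $\mathcal Z$ consist of $G$, $o$, all labels and features outside $I$, and the features with $|u|\le k$. As $K\to\infty$, the ball of radius $r$ is a tree with probability tending to one, and its size is bounded in probability.

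In the conditional law of $(\sigma_v)_{v\in I}$, each edge contributes a factor proportional to $e^{\beta\sigma_u\sigma_v}$. The non-edges contribute a factor proportional to $\exp(-J\sum\sigma_u\sigma_v)$, where $J=O(1/K)$ and the sum runs over the non-adjacent pairs that meet $I$. The sum of the labels outside $I$ is $O_{\mathbb P}(\sqrt K)$, so this factor is $1+o_{\mathbb P}(1)$, uniformly over the labels in $I$.

Up to a vanishing error in total variation, the conditional law is therefore (12) on $I$. The numbers $\zeta_v$ come from the revealed features and from the labels at depth $r$. Apply (18)–(20) with $U=\{u:k<|u|<r\}$. We obtain (21) for $\mathrm{Acc}^{\rm all}_p$, with $\alpha_k(d)$ replaced by the Bayes accuracy on the Poisson tree given the features up to depth $k$ and the labels at depth $r$.

By Lemma A.1, started with $q=1$ at depth $r$, this accuracy tends to $\Phi(\sqrt\gamma)$, where

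$$
\gamma=F^{k+1}\big((\lambda g)^{r-k-2}(\lambda)\big) \tag{22}
$$

and the exponents denote iteration. As $r\to\infty$, this number tends to $\overline\gamma_k$.

**Step 4: a local classifier that attains the bound.** Use the sign of $h_o^k$. The map $s\mapsto\operatorname{artanh}(\rho\tanh s)$ is $\rho$-Lipschitz, so (11) gives $|\partial h_o/\partial x_u|\le\mu\rho^{|u|}$. Let $N_j$ be the size of generation $j$, so that $\mathbb EN_j=d^j$. Every admissible perturbation changes $h_o^k$ by at most

$$
\mu\varepsilon\sum_{j=0}^k\rho^jN_j^{1-1/p}. \tag{23}
$$

The expectation of (23) is at most $C\varepsilon d^{k\kappa}$, which tends to zero. Since $\sigma_oh_o^k$ converges to $\mathcal N(\gamma_k,\gamma_k)$, the robust accuracy tends to $\Phi(\sqrt{\gamma_k})$. This proves the first limit in (6). It also proves the second when $\lambda\le1$, because then $\overline\gamma_k=\gamma_k$.

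**Step 5: an unrestricted classifier that attains the bound when $\lambda>1$.** We use the following result of Mossel et al. (2018, Theorem 2.9 of the arXiv version). For each $\lambda_0>1$ there is $c>0$, independent of the mean degree, with this property. In a sparse two-class block model on $K$ nodes with signal-to-noise ratio at least $\lambda_0$, an algorithm that sees only the graph returns $\widehat\sigma\in\{-1,1\}^K$ with $|\langle\widehat\sigma,\sigma\rangle|\ge cK$, with probability tending to one. We take $\lambda_0=(1+\lambda)/2$.

Fix $r>k+1$. Delete $I=\{v:|v|<r\}$, together with further random nodes, so that exactly $K'=K-\lceil\sqrt K\rceil$ nodes remain. Renumber the remaining nodes at random.

Finding $I$ exposes only pairs with an endpoint at depth at most $r-2$. Given these pairs and the labels in $I$, the other labels are independent, with bias $O(|I|/K)$. The remaining labelled graph is thus within $o(1)$, in total variation, of a block model on $K'$ nodes that is independent of the deleted ball. Its signal-to-noise ratio is $\lambda K'/K\to\lambda$.

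Run the algorithm on this graph. Then flip entries of the majority sign independently, with the probability that balances $\widehat\sigma$ in expectation. Since $\sigma$ is asymptotically balanced, this loses at most half of the overlap, up to $o(1)$. Thus $b=\langle\widehat\sigma,\sigma\rangle/K'$ satisfies $|b|\ge c/3$ with probability tending to one. A fraction $(1+bss')/4+o(1)$ of the remaining nodes have $(\sigma_u,\widehat\sigma_u)=(s,s')$.

Given the labels, the edges from depth $r-1$ to the remaining nodes are independent of everything used so far. As $K\to\infty$, and given $b$, the ball of radius $r$ is therefore a Poisson tree in which every node at depth $r$ carries $\widehat\sigma_u$. The signs $\sigma_u\widehat\sigma_u$ have mean $b$, and they are independent of each other and of the labelled tree.

The classifier estimates $b$, including its sign, by $\langle\widehat\sigma,x\rangle/(\mu K')$. The feature noise is independent of $\widehat\sigma$, so this estimate equals $b+o_{\mathbb P}(1)$. An admissible perturbation moves it by at most $\varepsilon/\mu$. Round it to a uniformly shifted grid of mesh $\sqrt\varepsilon$, and clip the result to $[-1,1]$ to obtain $\widehat b$. With probability $1-O(\sqrt\varepsilon)-o(1)$, the number $\widehat b$ equals the rounded and clipped value of $b$ for all admissible perturbations at once. Note that $\varepsilon\to0$ by (5).

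Finally, run (11) from $\chi_u=\widehat b\,\widehat\sigma_u$ at depth $r$, using only the features up to depth $k$, and return the sign of $h_o$. Both $\mathbb E[\sigma_u\chi_u]$ and $\mathbb E\chi_u^2$ equal $b^2+O(\sqrt\varepsilon)$. Lemma A.1 applies along every sequence on which $b$ converges, and hence uniformly in $b$. The effect of the attack is again bounded by (23). The lower limit of the robust accuracy is therefore at least $\Phi(\sqrt\gamma)$, where

$$
\gamma=F^{k+1}\big((\lambda g)^{r-k-2}(\lambda c^2/9)\big).
$$

As $r\to\infty$, this number tends to $\overline\gamma_k$.

**Step 6: the case $p=2$.** The expectation of (23) is now $O(\varepsilon)$ for every fixed $k$. Letting $k\to\infty$ gives the lower bound $\Phi(\sqrt{\gamma_\infty})$. For the upper bound, repeat Step 3 with all features revealed, so that only the Bayes accuracy remains. Then (22) is replaced by $F^{r-1}(\mu^2+\lambda)$, which tends to $\gamma_\infty$. $\square$

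# B Networks with Non-negative Weights

## B.1 Preliminary results

Belief propagation keeps a message on every edge, whereas Model (7) keeps only node states. We show that node states and non-negative weights suffice at large degree.

A *field* $e$ assigns a number $e_v$ to each node of the Poisson tree, as a function of the tree and the features that commutes with isomorphisms. Set $\|e\|^2=\mathbb Ee_o^2$. As a local limit of finite graphs, the tree satisfies the mass transport principle: $\mathbb E\sum_u\phi(o,u)=\mathbb E\sum_u\phi(u,o)$ for every non-negative isomorphism-invariant $\phi$ (Aldous & Lyons, 2007). Hence an invariant symmetric matrix with bounded absolute row sums acts on fields as a bounded self-adjoint operator.

Call a field *admissible* if it is bounded, odd in $x$, and uses only the features within some finite distance.

**Lemma B.1.** *Let $Q$ be an invariant symmetric matrix that depends only on the tree. Suppose that $Q$ is supported on edges whose endpoints have degree at most $2d$, and that its entries are at most $q$ in absolute value. Then the spectral measure of $Q$ at any admissible field is supported in*

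$$
|s|\le q\sqrt d\,\big(\lambda^{-1/2}+2\lambda^{1/2}\big). \tag{24}
$$

*Proof.* Let $e$ be admissible, with range $r$ and $|e|\le1$, and condition on the tree. For $|u|>2r$, let $v$ and $v'$ be the nodes of $[o,u]$ at distance $r$ from $o$ and from $u$, respectively. Given $\sigma_v$ and $\sigma_{v'}$, the variables $e_o$ and $e_u$ are independent. By the Markov property and oddness, their conditional means are $c\sigma_v$ and $c'\sigma_{v'}$, with $|c|,|c'|\le1$. Thus

$$
\big|\mathbb E[e_oe_u\mid\text{tree}]\big|\le\rho^{|u|-2r}.
$$

This bound is trivial for $|u|\le2r$.

The vector $\omega_u=\rho^{|u|}$ satisfies $|Q|\omega\le R\omega$ entrywise, where $R=q(\rho^{-1}+2d\rho)$ is the right side of (24). For every $j$, it follows that

$$
\|Q^je\|^2=\mathbb E\sum_uQ^{2j}(o,u)\,e_oe_u\le\rho^{-2r}R^{2j}.
$$

A measure with these even moments has no mass outside $[-R,R]$. $\square$

Let $h^t_v$ be the result of $t$ rounds of belief propagation at $v$. Let $h^t_{u\to v}$ be the same quantity at $u$ after the edge $uv$ is deleted. Both are zero for $t=-1$. Set $\eta_t=\lambda(1-g(\gamma_t))\ge0$.

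**Lemma B.2.** *For every fixed $t\ge0$, as $d\to\infty$,*

$$
\big\|h^{t+1}-\mu x-\rho A\tanh h^t+\eta_t\tanh h^{t-1}\big\|\to0. \tag{25}
$$

*Proof.* Write $\psi(s)=\operatorname{artanh}(\rho\tanh s)=\rho\tanh s+O(\rho^3)$. For a child $c$ of $o$, we have $h^t_c=h^t_{c\to o}+\psi(h^{t-1}_{o\to c})$ and $|h^{t-1}_{o\to c}-h^{t-1}_o|\le\beta$. Taylor's formula gives, with a uniform error,

$$
\rho\tanh h^t_c=\psi(h^t_{c\to o})+\rho^2\big(1-\tanh^2h^t_{c\to o}\big)\tanh h^{t-1}_o+O(\rho^3).
$$

Sum over $c$. The first terms add up to $h^{t+1}_o-\mu x_o$. The compound Poisson sum $\rho^2\sum_c(1-\tanh^2h^t_{c\to o})$ has variance at most $d\rho^4\to0$, and its mean tends to $\eta_t$ by Lemma A.1. The remaining error is $O(D_o\rho^3)$, whose norm tends to zero. $\square$

For a network with one input channel and two output channels, define the vectors $c_j\in[0,\infty)^2$ by

$$
(w_0^{(m)}+sw_1^{(m)})\cdots(w_0^{(1)}+sw_1^{(1)})=\sum_js^jc_j. \tag{26}
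$$

Then $\vartheta=\|\sum_jc_j\|_2$.

**Lemma B.3.** *Fix $k\ge0$ and $\tau>0$. Let $n=n(d)$ be odd, and suppose that $\Lambda=\sqrt d/n\to\infty$. There are filtered GNNs of order $n$, with non-decreasing activations and a linear last layer, such that:*

*(a) $c_j=0$ for $j>k$, and $\|c_j\|_1\le C\Lambda^j$ for $j\le k$, with $C$ independent of $d$;*

*(b) on the Poisson tree, $\limsup_{d\to\infty}\mathbb P(|z_o-h^k_o|>\tau)\le\tau$.*

*Proof.* **Truncation.** Call a node typical if its degree is within $d^{7/8}$ of $d$. By the Chernoff bound, the expected number of atypical nodes within distance $kn+1$ of $o$ is at most

$$
2(kn+2)\,d^{kn+1}e^{-d^{3/4}/4}.
$$

Since $n\le\sqrt d$, this decays faster than every power of $d$.

Obtain $A'$ and $M'$ from $A$ and $M$ by keeping only the entries between typical nodes. The network below applies $P_n(M)$ in $k$ layers. With probability tending to one, its output at $o$ is unchanged when $M$ is replaced by $M'$. We may therefore analyse it with $H=\Lambda P_n(M')$.

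**The filter.** By Lemma B.1 with $q=2/d$, the spectral measure of $M'$ at an admissible field $e$ is supported in $|s|\le C/\sqrt d$. For $|s|\le1/2$, we have $|P_n(s)-ns|\le Cn^3|s|^3$. Hence, with constants that depend only on $\lambda$,

$$
\|He\|\le C\|e\|,\qquad \|(H-\sqrt d\,M')e\|\le C\Lambda^{-2}\|e\|. \tag{27}
$$

The entries of $\sqrt d\,M'-A'/\sqrt d$ are $O(d^{-5/8})$, so Lemma B.1 bounds its norm on admissible fields by $O(d^{-1/8})$. If $|e|\le1$, then $((A-A')e)_o$ is bounded by $D_o$, and it vanishes unless an atypical node lies within distance one of $o$. Its norm thus tends to zero by the Cauchy–Schwarz inequality. Altogether, uniformly over admissible fields with $|e|\le1$,

$$
\|\sqrt\lambda\,He-\rho Ae\|\to0. \tag{28}
$$

**The nonlinearity.** Fix $\tau'>0$ and $R>0$, and let a bar denote clipping to $[-R,R]$. On $[-R,R]^2$, the function $\tanh(s-s')$ is within $\tau'$ of an odd polynomial. The powers $(s+is')^j$, for $i=0,1,\dots,j$, span the homogeneous polynomials of degree $j$. Separating positive and negative coefficients gives functions $\phi_+$ and $\phi_-$ such that

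$$
\big|\phi_+(s,s')-\phi_-(s,s')-\tanh(\bar s-\bar s')\big|\le\tau'\quad\text{on }\mathbb R^2, \tag{29}
$$

where each $\phi_\pm$ is a non-negative combination of odd powers of the quantities $\bar s+i\bar s'$.

These functions are odd and bounded. An odd power, clipped outside a bounded interval and rescaled, is non-decreasing and 1-Lipschitz. Thus $\phi_\pm$ can be computed at each node by layers with non-negative weights and non-decreasing 1-Lipschitz activations.

**The network.** Start from $y^0_+=\mu x$, $y^0_-=0$ and $S^{-1}_\pm=0$. Given functions $\phi^t_\pm$ as above, put $S^t_\pm=\phi^t_\pm(y^t_+,y^t_-)$ and

$$
y^{t+1}_+=\mu x+\sqrt\lambda\,HS^t_++\eta_tS^{t-1}_-,\qquad
y^{t+1}_-=\sqrt\lambda\,HS^t_-+\eta_tS^{t-1}_+. \tag{30}
$$

Identity channels carry the values that are needed later. The two logits are $y^k_+$ and $y^k_-$.

The fields $S^t_\pm$ are admissible. By (27), the norms $\|y^t_\pm\|$ are bounded in terms of the earlier choices, uniformly in large $d$. We can thus choose the clipping level of $\phi^t_\pm$, independently of $d$, so that $y^t_+$ or $y^t_-$ is clipped at $o$ with probability at most $\tau'^2$.

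Set $E_t=\|y^t_+-y^t_--h^t\|$, so that $E_0=0$, and set $E_{-1}=0$. Equation (29) gives $\|S^t_+-S^t_--\tanh h^t\|\le E_t+3\tau'$. Subtract the two equations in (30), and use (25), (27) and (28), to obtain

$$
E_{t+1}\le C(E_t+E_{t-1}+\tau')+o(1),
$$

where $C$ depends only on $\lambda$. Taking $\tau'$ small enough proves (b), by Chebyshev's inequality.

Exactly $k$ layers use the graph. In these layers, $w_1^{(i)}$ is $\Lambda$ times a fixed matrix, and all other weights are independent of $d$. This proves (a). $\square$

## B.2 Proof of Theorem 3.2

The weights and $M$ are non-negative, and the activations are 1-Lipschitz. Taking absolute values of differences in (7), layer by layer, gives

$$
|z_o(x)-z_o(x')|\le\sum_u\omega_u|x_u-x'_u|,\qquad \omega_u=\sum_j\|c_j\|_1M^j(o,u). \tag{31}
$$

On a finite graph, the average row sum of $M^j$ is $\boldsymbol 1^\top M^j\boldsymbol 1/K\le1$. By Fatou's lemma, on the Poisson tree,

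$$
\mathbb E\sum_u\omega_u\le\Big\|\sum_jc_j\Big\|_1\le\sqrt2\,\vartheta. \tag{32}
$$

**(i)** Let $f$ be $z_o$ clipped to $[-1,1]$, so that $\mathrm{Mar}=\mathbb P(f=\sigma_o)$ on the Poisson tree. Let $\mathcal Z$ consist of the tree and the features up to depth $k$.

Given $\mathcal Z$ and a parent label $s$, the label of a child has mean $\tanh(\beta s+\zeta')$ for some real $\zeta'$. Couple the labels under $\sigma_o=1$ and $\sigma_o=-1$ from the root downwards. Children of agreeing parents agree. Children of disagreeing parents disagree with probability

$$
\tfrac12\big(\tanh(\zeta'+\beta)-\tanh(\zeta'-\beta)\big)\le\rho.
$$

The two labels at $u$ thus differ with probability at most $\rho^{|u|}$. Use the same Gaussian noise for the unrevealed features. By (31),

$$
|\mathbb E_+f-\mathbb E_-f|\le2\mu\rho^{k+1}\sum_u\omega_u.
$$

Equations (19) and (32) now give (10).

**(ii)** The upper bound follows from (i), since $\overline\vartheta\rho^{k+1}\to0$. For the lower bound, apply Lemma B.3 with $n=1$. It gives a non-negative GNN with $\vartheta\le Cd^{k/2}$. Multiply its last layer by $\overline\vartheta/(Cd^{k/2})$, which tends to infinity. The new network satisfies the constraint, and

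$$
\liminf_{d\to\infty}\mathrm{Mar}\ge\mathbb P(\gamma_k+\sqrt{\gamma_k}Z>2\tau)-\tau. \tag{33}
$$

Let $\tau\to0$.

**(iii)** The upper bound follows from Theorem 3.1. For the lower bound, take the network of Lemma B.3 with $n=1$. With probability tending to one, $M^j(o,\cdot)=(M')^j(o,\cdot)$ for all $j\le k$.

These rows have $\ell_1$ norm at most $4^j$. They have $\ell_2$ norm at most $Cd^{-j/2}$, because the adjacency matrix of a forest with degrees at most $2d$ has norm at most $2\sqrt{2d}$. By interpolation, their norm for the exponent conjugate to $p$ is at most $Cd^{-j/p}$.

By (31) and Lemma B.3(a), every admissible perturbation then changes $z_o$ by at most

$$
C\varepsilon\sum_{j\le k}d^{j/2-j/p}\le C\varepsilon d^{k\kappa}\to0.
$$

The robust accuracy therefore satisfies the lower bound in (33), and we again let $\tau\to0$. $\square$

## B.3 Proof of Theorem 3.3

Take two inputs. Let $\boldsymbol\xi^{(i)}$ be the vector that lists, for each channel of layer $i$, the Euclidean norm over the nodes of the difference between the two outputs. The spectrum of the symmetric matrix $M$ lies in $[-1,1]$, so $\|P_n(M)\|_{\rm S}\le1$. The triangle inequality gives, entrywise,

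$$
\boldsymbol\xi^{(i)}\le(w_0^{(i)}+w_1^{(i)})\,\boldsymbol\xi^{(i-1)}.
$$

These matrices are non-negative, so the inequalities can be composed. It follows that $\|\boldsymbol\xi^{(m)}\|_2\le\vartheta\|\boldsymbol\xi^{(0)}\|_2$, which is the Lipschitz bound.

Margin accuracy is at most clean accuracy. By Theorem 3.1 with $p=2$ and $\varepsilon=0$, its upper limit is at most $\Phi(\sqrt{\gamma_\infty})$.

For the lower bound, fix $k\ge1$ and $\tau>0$. Choose an odd $n$ such that $\Lambda=\sqrt d/n$ is within a factor two of $\min\{\overline\vartheta^{1/(2k)},d^{1/4}\}$. Then $\Lambda\to\infty$ and $\Lambda^k\ll\overline\vartheta$. Lemma B.3 gives a filtered GNN with $\vartheta\le C\Lambda^k$. After its last layer is multiplied by $\overline\vartheta/(C\Lambda^k)\to\infty$, it satisfies both the constraint and (33). Let $\tau\to0$ and then $k\to\infty$. $\square$
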